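# A Direct Proof of Fixed-$\alpha$ Optimality of Riccati Output Feedback for Inescapable Ellipsoids in Linear Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a short, self-contained proof of a theorem of Dogadin and Peregudin: for a fixed parameter $\alpha(t)$, two periodic Riccati equations yield the output-feedback controller whose inescapable ellipsoid has the least size. We keep their controllability, observability and normalization assumptions and, as their statement does, require positive-definite periodic Riccati solutions. Padding these solutions with zeros gives two block identities. One integration by parts then writes the size achieved by any admissible linear controller as a constant plus a nonnegative remainder. The same identities show that the Riccati solutions exist exactly when some controller is admissible. We also recover the state-feedback and observer designs and the optimality condition for $\alpha$, and show that the published iteration for $\alpha$ can break down.

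**Index Terms.** Inescapable ellipsoids, periodic systems, Riccati equations, output feedback, separation principle.

## I. Introduction

When a disturbance is known only through a bound on its magnitude, a controller can be judged by the size of an ellipsoid that the closed-loop state cannot leave. Such ellipsoids go back to Schweppe [2], and the trace criterion for them was developed in [3]. For time-invariant plants, Peregudin and Furtat [4] minimized this criterion by means of Riccati equations.

Dogadin and Peregudin [1] extended the design to periodic plants and a periodic parameter $\alpha(t)$. Their main design result, [1, Theorem 6], solves the output-feedback problem for fixed $\alpha$. Its proof first treats state feedback and filtering by Hamiltonian stationarity and periodic Riccati theory. It then invokes a splitting of the closed loop from [4] and an orthogonality argument, which are only sketched.

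For fixed $\alpha$, the problem is a rescaled periodic $\mathcal H_2$ problem, so classical methods offer other routes. These use inner systems and orthogonal decompositions [5], or conditional expectations [6]; see [7], [8] for periodic and time-varying systems. The closest to ours is Stoorvogel's time-invariant argument [9], [10, Ch. 11]. It transforms the plant twice, changing the cost by a constant each time, and concludes with the theory of disturbance decoupling. The idea of a constant plus a remainder comes from there, and related comparisons of closed-loop Gramians appear in [11].

Our contribution is the form of the proof. Both Riccati equations enter at once, as pointwise identities for an arbitrary closed loop. A change of input variable takes the place of decoupling theory. Since the identities also hold for nonperiodic Riccati solutions, they supply the bound needed in Kalman's monotone construction [12], so periodic Riccati theory [13] need not be quoted. No splitting, orthogonality, controller parametrization or previously solved design problem is used. The only outside tools are basic facts on differential equations, including Floquet's stability criterion.

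**Contributions of this Letter:**

- An elementary proof of [1, Theorem 6]. It covers admissible strictly proper periodic linear controllers of every order, identifies all minimizers, and determines when the Riccati solutions exist (Theorem 2).
- Proofs by the same method of the state-feedback and observer theorems, whenever these problems are feasible (Theorem 1).
- A short derivation of the optimality condition [1, Theorem 3(I)] for $\alpha$ bounded away from zero (Theorem 3), and a counterexample to the convergence claim [1, Theorem 3(II)].

## II. Analysis: Ellipsoids and Their Size

Consider the system

$$\dot x=Ax+Bw,\qquad z=Cx,\qquad \|w(t)\|\le1. \tag{1}$$

All system and controller matrices are real, piecewise continuous and $T$-periodic. So is the scalar $\alpha>0$, and $1/\alpha$ is assumed integrable over a period. Differential equations hold almost everywhere, and "periodic" always means $T$-periodic.

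The pair $(C,A)$ is *observable* if no nonzero solution of $\dot v=Av$ has $Cv=0$ on a half-line $[t_0,\infty)$. The pair $(A,B)$ is *controllable* if no nonzero solution of $-\dot v=A^\top v$ has $B^\top v=0$ on a half-line $(-\infty,t_0]$. We call $A$ *$\alpha$-stable* if $A+\frac\alpha2I$ is exponentially stable, and write $\Psi(t,\tau)$ for the transition matrix of $A+\frac\alpha2I$.

For symmetric matrix functions, put

$$\begin{aligned}
\mathcal L_AX&=\dot X-AX-XA^\top-\alpha X,\\
\mathcal L_A^*Y&=-\dot Y-YA-A^\top Y-\alpha Y,\\
\langle Y,X\rangle&=\frac1T\int_0^T\operatorname{trace}(YX)\,dt.
\end{aligned}\tag{2}$$

**Definition 1 (Size).** Let $A$ be $\alpha$-stable, and let $X\succeq0$ be the unique periodic solution of

$$\mathcal L_AX=BB^\top/\alpha. \tag{3}$$

The size of (1) is

$$\operatorname{size}(A,B,C)=\langle C^\top C,X\rangle. \tag{4}$$

When $X\succ0$, the sets $\{x: x^\top X(t)^{-1}x\le1\}$ form the inescapable ellipsoid $\mathcal E_\alpha$ of [1], and (4) is its size as defined there. Allowing singular $X$ only enlarges the class of competing controllers.

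Requiring $\alpha$-stability excludes no well-defined ellipsoid. Indeed, suppose that (3) has a unique periodic solution and that $X\succ0$. The inequality $\Psi(t,0)X(0)\Psi(t,0)^\top\preceq X(t)$, $t\ge0$, rules out Floquet multipliers outside the unit circle. A Floquet solution $v$ with multiplier on the circle would give a second periodic solution $X+\operatorname{Re}(vv^{\mathsf H})$.

## III. Design: Controllers of Least Size

Consider the plant

$$\dot x=Ax+B_1w+B_2u,\qquad y=C_1x+D_1w,\qquad z=C_2x+D_2u, \tag{5}$$

normalized as in [1]:

$$D_1\begin{bmatrix}B_1^\top&D_1^\top\end{bmatrix}=\begin{bmatrix}0&I\end{bmatrix},\qquad D_2^\top\begin{bmatrix}C_2&D_2\end{bmatrix}=\begin{bmatrix}0&I\end{bmatrix}. \tag{6}$$

In the notation (2), the Riccati equations and gains of [1] are

$$\mathcal L_A^*Q=C_2^\top C_2-K_*^\top K_*,\qquad K_*=-B_2^\top Q, \tag{7}$$

$$\mathcal L_AP=(B_1B_1^\top-L_*L_*^\top)/\alpha,\qquad L_*=-\alpha PC_1^\top. \tag{8}$$

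The parameter $\alpha$ is fixed until Section III-C. The theorems are proved in the Appendix.

### A. Optimal State Feedback and Observer

The following statement covers [1, Theorems 4 and 5]. Part (I) uses only the condition on $D_2$ in (6), and part (II) only the condition on $D_1$.

**Theorem 1.** (I) *Let $(C_2,A)$ be observable, and suppose that some gain $K$ makes $A+B_2K$ $\alpha$-stable. Then (7) has a unique periodic solution $Q\succ0$. The gain $K_*$ is one such gain, and it minimizes $\operatorname{size}(A+B_2K,\,B_1,\,C_2+D_2K)$ among them.*

(II) *Let $(A,B_1)$ be controllable, and suppose that some gain $L$ makes $A+LC_1$ $\alpha$-stable. Then (8) has a unique periodic solution $P\succ0$. The gain $L_*$ is one such gain, and it minimizes $\operatorname{size}(A+LC_1,\,B_1+LD_1,\,C_w)$ among them for every weight $C_w$.*

### B. Optimal Output Feedback

Consider a controller of any order,

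$$\dot\xi=A_c\xi-Ly,\qquad u=K\xi. \tag{9}$$

The controllers compared in [1] are the *observer-based* ones, for which

$$A_c=A+B_2K+LC_1. \tag{10}$$

The closed loop has state $(x,\xi)$ and matrices

$$\mathcal A=\begin{bmatrix}A&B_2K\\-LC_1&A_c\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B_1\\-LD_1\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}C_2&D_2K\end{bmatrix}. \tag{11}$$

The controller is *admissible* if $\mathcal A$ is $\alpha$-stable. The *Riccati controller* is (9)–(10) with $(K,L)=(K_*,L_*)$.

**Theorem 2 (Main result).** *Assume (6), and let $(A,B_1)$ be controllable and $(C_2,A)$ observable.*

(I) *An admissible controller exists if and only if (7) and (8) have periodic solutions $Q,P\succeq0$. These solutions are then unique and positive definite.*

(II) *In that case the Riccati controller is admissible, and every admissible controller satisfies*

$$\operatorname{size}(\mathcal A,\mathcal B,\mathcal C)=J_*+\operatorname{size}(\mathcal A,M,N), \tag{12}$$

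*where*

$$J_*=\langle Q,B_1B_1^\top/\alpha\rangle+\langle K_*^\top K_*,P\rangle,\qquad M=\begin{bmatrix}L_*\\L\end{bmatrix},\qquad N=\begin{bmatrix}-K_*&K\end{bmatrix}.$$

(III) *The last term of (12) vanishes if and only if the controller has the same zero-state response $y\mapsto u$ as the Riccati controller. Hence the Riccati controller is optimal, and the least size is $J_*$.*

The statement of [1, Theorem 6] takes the periodic solutions $Q,P\succ0$ as given and asserts optimality within the class (10). It is therefore contained in Theorem 2.

The further assumptions of [1], stabilizability of $(A,B_2)$ and detectability of $(C_1,A)$, are not needed here. By themselves they do not ensure that $Q$ and $P$ exist (Section IV). They do when imposed on $A+\frac\alpha2I$, since an admissible controller of the form (10) then exists.

### C. Choice of the Parameter

Return to (1). Let $\mathcal D$ be the set of parameters $\alpha$ that are bounded away from zero and make $A$ $\alpha$-stable. For $\alpha\in\mathcal D$, let $J(\alpha)$ be the size (4), and let $X_\alpha$ and $Y_\alpha$ be the periodic solutions of (3) and of $\mathcal L_A^*Y=C^\top C$.

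**Theorem 3.** *Let $(A,B)$ be controllable and $(C,A)$ observable. A parameter $\alpha\in\mathcal D$ minimizes $J$ on $\mathcal D$ if and only if, almost everywhere,*

$$\alpha=\sqrt{\frac{\operatorname{trace}(B^\top Y_\alpha B)}{\operatorname{trace}(Y_\alpha X_\alpha)}}. \tag{13}$$

*Any two minimizers agree almost everywhere.*

This recovers [1, Theorem 3(I)]. Part (II) of that theorem asserts that iterating the right side of (13) converges to the minimizer from every positive periodic initial guess. That assertion is false as stated, as shown below. Theorems 1 and 2 do not depend on it.

## IV. Numerical Examples

All the examples have constant coefficients and can be checked by hand.

*The remainder in (12).* Take $\alpha\equiv1$ and

$$A=-2,\qquad B_2=C_1=1,\qquad B_1=C_2^\top=\begin{bmatrix}2&0\end{bmatrix},\qquad D_1=D_2^\top=\begin{bmatrix}0&1\end{bmatrix}.$$

Then $P=Q=1$, $K_*=L_*=-1$ and $J_*=5$. The observer-based controllers with $(K,L)=(0,0)$, $(-1,0)$ and $(0,-1)$ all produce $u=0$ from rest. Each has size $16/3$ and remainder $1/3$.

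If the size were a function of $K$ plus a function of $L$, the pair $(-1,-1)$ would also give $16/3$, whereas it gives $5$. Thus the additive formula in the proof sketch of [1, Theorem 6] cannot hold for all gains. Identity (12) replaces it.

*Solvability.* In the same plant, take $B_2=0$ and $\alpha\equiv4$. All the structural assumptions of [1] hold. However, (7) becomes $-\dot Q=4$, which has no periodic solution.

*The iteration for $\alpha$.* In (1), take

$$A=\operatorname{diag}(-1,-4),\qquad B=I,\qquad C=\operatorname{diag}(1,7).$$

The guess $\alpha_0\equiv1$ lies in $\mathcal D$ and gives $X=\operatorname{diag}(1,1/7)$ and $Y=\operatorname{diag}(1,7)$. The next iterate is $\alpha_1\equiv\sqrt{8/2}=2$. For this parameter, the first diagonal entry of (3) reads $\dot X_{11}=1/2$. No periodic solution exists, so the iteration cannot continue.

## V. Conclusion

For fixed $\alpha$, optimality of the Riccati controller follows from two block identities and one integration by parts. The same identities give the exact loss of every other admissible controller and decide whether the Riccati equations are solvable. Joint optimization over $\alpha$ and the controller is not settled here. The last example shows that an iteration based on (13) needs a safeguard.

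## Appendix

The two auxiliary lemmas are classical (cf. [12], [13]) and are proved for completeness. Theorem 2 does not use Theorem 1. The assertion of [1, Theorem 6] itself needs only Auxiliary Lemmas 1 and 2(a) and Steps 1–3 of the proof of Theorem 2.

**Auxiliary Lemma 1.**

(a) *For periodic $X$ and $Y$, $\langle\mathcal L_A^*Y,X\rangle=\langle Y,\mathcal L_AX\rangle$.*

(b) *If $Z(0)\succeq0$ and $\mathcal L_AZ\succeq0$ on $[0,t_1)$, then $Z\succeq0$ on $[0,t_1)$.*

(c) *If $A$ is $\alpha$-stable and $R$ is periodic and integrable over a period, then $\mathcal L_AZ=R$ has exactly one periodic solution,*

$$Z(t)=\int_{-\infty}^t\Psi(t,\tau)R(\tau)\Psi(t,\tau)^\top d\tau. \tag{14}$$

*In particular, $R\succeq0$ implies $Z\succeq0$. After transposition and time reversal, (b) and (c) also apply to $\mathcal L_A^*$.*

*Proof.* The two integrands in (a) differ by $\frac d{dt}\operatorname{trace}(YX)$, whose integral over a period is zero. Variation of constants gives

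$$Z(t)=\Psi(t,s)Z(s)\Psi(t,s)^\top+\int_s^t\Psi(t,\tau)(\mathcal L_AZ)(\tau)\Psi(t,\tau)^\top d\tau.$$

Taking $s=0$ proves (b). Letting $s\to-\infty$ shows that a periodic solution must equal (14). Conversely, (14) converges, is periodic and solves the equation. ∎

Let $\Phi$ be the transition matrix of $A$. Substituting (14) in (4) gives

$$\operatorname{size}(A,B,C)=\frac1T\int_0^T\!\!\int_{-\infty}^t\frac{e^{\int_\tau^t\alpha}}{\alpha(\tau)}\,\|C(t)\Phi(t,\tau)B(\tau)\|_F^2\,d\tau\,dt. \tag{15}$$

Thus a size is nonnegative, and it is zero exactly when the zero-state output vanishes for every input.

**Auxiliary Lemma 2.** *Let $(C_2,A)$ be observable.*

(a) *Every periodic solution $Q\succeq0$ of (7) is positive definite and makes $A+B_2K_*$ $\alpha$-stable.*

(b) *There is at most one such solution. One exists if the solution of (7) with $Q(0)=0$ is bounded above on its interval of existence in $t\le0$.*

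*If $(A,B_1)$ is controllable, the same statements hold for (8), with $A+L_*C_1$ and $t\ge0$.*

*Proof.* Both equations have the form

$$-\dot S=SF+F^\top S+H^\top H-SGG^\top S \tag{16}$$

with $(H,F)$ observable. For (7), take $(S,F,G,H)=(Q,\,A+\frac\alpha2I,\,B_2,\,C_2)$. For (8), take $(P,\,A^\top+\frac\alpha2I,\,\sqrt\alpha\,C_1^\top,\,B_1^\top/\sqrt\alpha)$ evaluated at $-t$; transposition combined with time reversal preserves Floquet multipliers. Put $F_S=F-GG^\top S$. Along any complex solution of $\dot v=F_Sv$, the function $q=v^{\mathsf H}Sv$ satisfies

$$\dot q=-\|Hv\|^2-\|G^\top Sv\|^2. \tag{17}$$

(a) If $q$ is constant on a half-line $[t_0,\infty)$, then $Hv=0$ and $\dot v=Fv$ there, so $v=0$ by observability. Now $q$ is nonnegative and nonincreasing. It is therefore constant on such a half-line if $S(t_0)v(t_0)=0$, and also if $v(t+T)\equiv\lambda v(t)$ with $|\lambda|\ge1$. Hence $S\succ0$ and $F_S$ is exponentially stable.

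(b) The difference $\Delta=S_1-S_2$ of two symmetric solutions of (16) satisfies

$$-\dot\Delta=\Delta F_{S_1}+F_{S_2}^\top\Delta. \tag{18}$$

So $v_2^\top\Delta v_1$ is constant whenever $\dot v_i=F_{S_i}v_i$. If $S_1,S_2\succeq0$ are periodic, this constant is zero by (a), which proves uniqueness.

Now let $S(0)=0$. By (17), $S\succeq0$ for $t\le0$. Being also bounded above, $S$ exists for all $t\le0$. Take $S_1(t)=S(t-T)$ and $S_2=S$, and average (18) with its transpose:

$$-\dot\Delta=\Delta E+E^\top\Delta,\qquad E=\tfrac12(F_{S_1}+F_{S_2}).$$

Then $v^\top\Delta v$ is constant along $\dot v=Ev$. Since $\Delta(0)=S(-T)\succeq0$, we get $\Delta\succeq0$. The bounded sequence $S(t-kT)$ thus increases with $k$ to a periodic limit. Dominated convergence in the integral form of (16) shows that this limit is a solution. ∎

**Proof of Theorem 1.** (I) Let $A_K=A+B_2K$ be $\alpha$-stable, put $C_K=C_2+D_2K$, and let $Y\succeq0$ be the periodic solution of $\mathcal L^*_{A_K}Y=C_K^\top C_K$. By (6), every solution $Q$ of (7) satisfies

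$$\mathcal L_{A_K}^*(Y-Q)=(K-K_*)^\top(K-K_*).$$

If $Q(0)=0$, Auxiliary Lemma 1(b) gives $Q\preceq Y$ for $t\le0$. Auxiliary Lemma 2 then supplies the unique periodic $Q\succ0$ and the $\alpha$-stability of $A+B_2K_*$. For this $Q$, Auxiliary Lemma 1(c) gives $Y\succeq Q$, with equality when $K=K_*$. By Auxiliary Lemma 1(a), the size equals $\langle Y,B_1B_1^\top/\alpha\rangle$, so $K_*$ minimizes it.

(II) Let $X$ be the periodic solution of (3) for the pair $(A+LC_1,\,B_1+LD_1)$. Every solution $P$ of (8) satisfies

$$\mathcal L_{A+LC_1}(X-P)=(L-L_*)(L-L_*)^\top/\alpha.$$

The same steps give the periodic $P\succ0$, the $\alpha$-stability of $A+L_*C_1$, and $X\succeq P$ with equality when $L=L_*$. The size is $\langle C_w^\top C_w,X\rangle$, so $L_*$ minimizes it. ∎

**Proof of Theorem 2.**

*Step 1: two identities.* Let $P$ and $Q$ be symmetric solutions of (8) and (7), not necessarily periodic. Pad them with zeros to the closed-loop dimension: $\bar P=\operatorname{diag}(P,0)$ and $\bar Q=\operatorname{diag}(Q,0)$. By (6),

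$$\mathcal B\mathcal B^\top=\operatorname{diag}(B_1B_1^\top,LL^\top),\qquad \mathcal C^\top\mathcal C=\operatorname{diag}(C_2^\top C_2,K^\top K).$$

Since $C_1P=-L_*^\top/\alpha$ and $QB_2=-K_*^\top$, block multiplication gives, for every controller,

$$\mathcal L_{\mathcal A}\bar P=\frac1\alpha\begin{bmatrix}B_1B_1^\top-L_*L_*^\top&-L_*L^\top\\-LL_*^\top&0\end{bmatrix}=\frac{\mathcal B\mathcal B^\top-MM^\top}{\alpha}, \tag{19}$$

$$\mathcal L_{\mathcal A}^*\bar Q=\begin{bmatrix}C_2^\top C_2-K_*^\top K_*&K_*^\top K\\K^\top K_*&0\end{bmatrix}=\mathcal C^\top\mathcal C-N^\top N. \tag{20}$$

*Step 2: part (II).* Let $P,Q\succeq0$ be periodic. In the coordinates $(x,x-\xi)$, the closed loop of the Riccati controller is block triangular, with diagonal blocks $A+B_2K_*$ and $A+L_*C_1$. By Auxiliary Lemma 2(a), this controller is admissible.

For any admissible controller, let $X$ be the periodic solution of $\mathcal L_{\mathcal A}X=\mathcal B\mathcal B^\top/\alpha$. By (20) and Auxiliary Lemma 1(a),

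$$\langle\mathcal C^\top\mathcal C,X\rangle=\langle\bar Q,\mathcal B\mathcal B^\top/\alpha\rangle+\langle N^\top N,\bar P\rangle+\langle N^\top N,X-\bar P\rangle.$$

The first two terms add up to $J_*$. By (19), $X-\bar P$ is the periodic solution of $\mathcal L_{\mathcal A}Z=MM^\top/\alpha$, so the third term is $\operatorname{size}(\mathcal A,M,N)$. This proves (12).

*Step 3: part (III).* Let the system $(\mathcal A,M,N)$ start from rest, with state $(\eta,\xi)$ and input $v$. In terms of the new input $y=C_1\eta-v$, it reads

$$\dot\xi=A_c\xi-Ly,\qquad u=K\xi,\qquad \dot\eta=A\eta+B_2u+L_*(C_1\eta-y),$$

and its output is $u-K_*\eta$. Every signal $y$ arises in this way: solve these equations and put $v=C_1\eta-y$.

The first two equations say that $u$ is the response of the given controller to $y$. The third is the observer equation of the Riccati controller. By uniqueness of its solution, $u=K_*\eta$ holds exactly when $u$ is also the response of the Riccati controller to $y$. So the output vanishes for every input if and only if the two controllers have the same response. By (15), this proves (III).

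*Step 4: part (I).* Step 2 proved the "if" direction. Conversely, fix an admissible controller. Let $X,Y\succeq0$ be the periodic solutions of $\mathcal L_{\mathcal A}X=\mathcal B\mathcal B^\top/\alpha$ and $\mathcal L^*_{\mathcal A}Y=\mathcal C^\top\mathcal C$. Solve (7) and (8) with $Q(0)=P(0)=0$. By (19), (20) and Auxiliary Lemma 1(b),

$$\bar P\preceq X\quad(t\ge0),\qquad \bar Q\preceq Y\quad(t\le0),$$

for as long as these solutions exist. Auxiliary Lemma 2 now gives existence, uniqueness and positive definiteness of the periodic solutions. ∎

**Proof of Theorem 3.** The Floquet multipliers of $A+\frac\alpha2I$ are those of $A$ times $\exp(\frac12\int_0^T\alpha)$. So $\mathcal D$ is convex and open in the supremum norm. As observed in [1], the weight $\exp(\int_\tau^t\alpha-\ln\alpha(\tau))$ in (15) is convex in $\alpha$, and hence so is $J$. By (14) and its dual, controllability and observability give $X_\alpha,Y_\alpha\succ0$.

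Let $\alpha,\beta\in\mathcal D$, and form $\mathcal L_A$ with $\alpha$. Then $\mathcal L_AX_\beta=BB^\top/\beta+(\beta-\alpha)X_\beta$, and Auxiliary Lemma 1(a) gives

$$J(\beta)-J(\alpha)=\big\langle Y_\alpha,\;(\beta-\alpha)X_\beta+(\beta^{-1}-\alpha^{-1})BB^\top\big\rangle.$$

Put $\beta=\alpha+\varepsilon h$, with $h$ periodic and piecewise continuous. By (14), $X_\beta\to X_\alpha$ uniformly as $\varepsilon\to0$. The derivative of $J$ in the direction $h$ is therefore

$$\big\langle Y_\alpha,\;h\,(X_\alpha-BB^\top/\alpha^2)\big\rangle.$$

By convexity, $\alpha$ is a minimizer exactly when this vanishes for every $h$, which is (13).

Finally, let $\alpha$ and $\beta$ both be minimizers. By (13), $B(\tau)\ne0$ for almost every $\tau$. For each such $\tau$, observability makes $C(t)\Phi(t,\tau)B(\tau)$ nonzero on a set of times $t>\tau$ of positive measure. Wherever $\alpha(\tau)\ne\beta(\tau)$, the weight in (15) is strictly convex along the segment from $\alpha$ to $\beta$. Since $J$ is constant on this segment, $\alpha=\beta$ almost everywhere. ∎
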